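# Conformal Risk Control with Adaptive Margins: Exact Guarantees and 1/N Tightness for Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk control (CRC) bounds the expected loss of a calibrated predictor while leaving only $O(1/N)$ of the risk budget unused, where $N$ is the calibration size. Yeh, Christianson, Wierman and Yue extended the bound to optimized certainty equivalent (OCE) risks such as the conditional value-at-risk (CVaR). Their method fixes an auxiliary parameter in advance, which can waste a constant part of the budget, and tuning that parameter on the calibration data breaks the guarantee. For i.i.d. losses, we give a tuning-free rule that is exactly valid for every $N$, every loss distribution and every law-invariant convex risk measure. The rule lowers the target level by a margin computed from the data. At regular distributions the expected margin is $O(1/N)$, and for all OCE and spectral risks so is the unused budget. For OCE risks the rule adapts, with no logarithmic loss, to each rate $N^{-\gamma/2}$ with $1<\gamma\le2$. We prove matching lower bounds that hold at individual distributions. For CVaR, the same rule is also worst-case optimal up to a constant factor.

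## 1 Introduction

This paper concerns the calibration of predictors whose rare, large losses matter more than their average loss. A battery operator, for instance, wants to trade as aggressively as a limit on tail losses allows. A calibration rule must respect that limit, and it should not stay far below it.

Given calibration losses $L_1,\dots,L_N$ that increase with a parameter $\lambda$, the task is to select $\hat\lambda$ so that
$$R[L_{N+1}(\hat\lambda)]\le\alpha. \tag{1}$$
Here the risk measure $R$ accounts for the randomness of both the calibration data and the test loss. For the expectation, CRC achieves (1) with $O(1/N)$ slack under a continuity condition [1]. Yeh et al. [2] achieve (1) for OCE risks by freezing the variable $t$ in the variational formula for $R$. They leave open how tight this is and whether coherent or distortion risks can be handled.

Feldman, Giesecke and Weber [3] showed that, under exchangeability alone, no valid rule for CVaR is asymptotically nonconservative. For i.i.d. data, they showed that optimizing $t$ on the calibration set is valid in the limit but can violate (1) at finite $N$.

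We show that for i.i.d. data, exact validity and the $1/N$ tightness of CRC can be had together. Our contributions are the following.

1. **Validity.** We give a rule with no hyperparameter and no held-out data that satisfies (1) for every law-invariant convex risk measure (Theorem 1). This class contains all OCE, spectral and law-invariant coherent risks.
2. **Adaptive tightness.** The rule pays $O(1/N)$ at regular distributions, although it does not know that they are regular and remains valid when they are not (Theorem 2). For smooth, strongly convex, strictly increasing disutilities, nothing is needed beyond continuity and an interior target level (Corollary 1).
3. **Optimality.** For OCE risks, we identify distributions at which no valid rule has a better rate, even a rule designed for that one distribution (Theorem 3). For CVaR, our worst-case rate $\sqrt{\log N/N}$ is also optimal (Proposition 2).

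**Related work.** The closest works are [2] and [3]. High-probability guarantees are available for expected, quantile-based and OCE risks [4, 5, 6], and asymptotically for distortion risks [7]. They use confidence margins, typically of order $N^{-1/2}$. Our fallback step is of this kind. Eom and Ersal [8] treat spectral risks by weighted CRC with estimated weights, and Chen et al. [9] control the empirical CVaR of an online sequence. Angelopoulos [10] lowers the target level by a stability parameter, which must be bounded in advance or estimated by the bootstrap. Our guarantee includes the error in estimating the margin. Criterion (1) is also related to risk-unbiased estimation [13].

Several ingredients are borrowed. Comparing with a rule that sees all $N+1$ losses, and proving tightness from the absence of simultaneous jumps, come from [1]. The observation that mixing of distributions is the obstacle to (1) is from [3]. Levy et al. [11] bound the bias of empirical CVaR and related risks by $O(1/N)$ for a fixed distribution with a Lipschitz quantile function. We need a similar bound at a data-dependent parameter, and must certify it from the sample. Replacing a nuisance quantity by a confidence bound is in the spirit of [12]. Our change of measure follows [20].

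**Outline.** Section 2 gives the setting, Section 3 the rule and its guarantee, and Section 4 the upper and lower bounds on slack. Section 5 contains examples and Section 6 concludes. Proofs are in Appendix A.

**Notation.** Put $n=N+1$ and $h=n^{-1/2}$. For a law $\nu$ on $[0,1]$, let $S_\nu(x)=\nu((x,1])$ and $\nu\psi=\int\psi\,d\nu$. For $u\in\mathbb R$, $\nu^u$ is the law on $[0,1]$ whose survival function on $[0,1)$ is $S_\nu+u$ clipped to $[0,1]$. For a random law $\nu$, $\mathbb E\nu$ is the mixture. The point mass at $b$ is $\delta_b$, and $|I|$ is the Lebesgue measure of a set $I$.

## 2 Preliminaries and Background on Conformal OCE Risk Control

**Assumption 1.** The set $\Lambda\subset\mathbb R$ is compact, with extreme points $\lambda_{\min}$ and $\lambda_{\max}$. The known bound $B:\Lambda\to[0,1]$ is nondecreasing and left-continuous, and $B(\lambda_{\min})\le\alpha$. The functions $L_1,\dots,L_n$ are i.i.d. copies of a nondecreasing, left-continuous random function $L$ with $0\le L\le B$.

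We call the distribution $P$ of $L$ a *loss law*, and write $P_\lambda$ for the law of $L(\lambda)$. A rule is *valid* if (1) holds for every loss law.

**Definition 1.** A *law-invariant convex risk measure* is a monotone, convex functional $R$ on the bounded random variables of an atomless space that depends only on the law and satisfies $R[0]=0$ and $R[X+b]=R[X]+b$. It is an *OCE risk* [14] if
$$R[X]=\inf_{t\in\mathbb R}\ t+\mathbb E\phi(X-t)$$
for a closed, convex, nondecreasing $\phi$ with $\phi(0)=0$ and $1\in\partial\phi(0)$.

We write $R(\nu)$ for the risk of a law, and $r(\lambda)=R(P_\lambda)$. CVaR with tail mass $\tau\in(0,1]$ is the OCE risk with $\phi(x)=x_+/\tau$. It equals
$$C_\tau(\nu)=\frac1\tau\int_0^1\min\{S_\nu(x),\tau\}\,dx.$$
Every $R$ in Definition 1 has a Kusuoka representation ([15, 16] and [17, Theorem 4.62]):
$$R(\nu)=\sup_\pi\Big\{\int C_\tau(\nu)\,\pi(d\tau)-\zeta(\pi)\Big\}, \tag{2}$$
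where $\pi$ ranges over probability measures on $(0,1]$ and $\zeta$ takes values in $[0,\infty]$. In particular, $R$ is weakly lower semicontinuous.

In this setting, the result we improve reads as follows.

**Proposition 1** ([2, Theorem 1]). *Let $R$ be an OCE risk and fix $t$ before seeing the data. Let $\hat\lambda$ be the largest $\lambda$ with*
$$t+\frac1n\Big(\phi(B(\lambda)-t)+\sum_{i=1}^N\phi(L_i(\lambda)-t)\Big)\le\alpha,$$
*or $\lambda_{\min}$ if there is none. Then (1) holds.*

If $t$ is tuned on a held-out sample, Proposition 1 gives (1) conditionally on that sample. This does not imply the unconditional bound, because mixing can increase an OCE risk.

Proposition 1 needs only exchangeability. By [3, Corollary 4.6], vanishing slack for CVaR is impossible in that generality, which is why we assume independence.

We also use a sure feasibility condition, as in [1], rather than $r(\lambda_{\min})\le\alpha$. The latter is too weak. If $L(\lambda)=\max\{Z,\lambda\}$ on $[0,1]$, with $Z$ a fair bit and $\alpha=1/2$, then any rule that leaves $0$ with positive probability violates (1), even for the mean.

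## 3 Conformal Risk Control for Convex Risk Measures

The conformal argument bounds the law of the test loss by a mixture $\mathbb E\nu$ of empirical laws, each of acceptable risk. What remains to be controlled is the *Jensen gap* $R(\mathbb E\nu)-\mathbb ER(\nu)$. We first reduce it to the scalar gaps
$$\Gamma_\tau(X)=\min\{\mathbb EX,\tau\}-\mathbb E\min\{X,\tau\}.$$

The reduction uses a working functional $\rho$, nondecreasing test functions $\psi_x:[0,1]\to[0,1]$ indexed by $x\in[0,1]$, and a bounded weight $\omega$ on $(0,1]$. There are two versions.

- **(O)** $R$ is an OCE risk with finite $\phi$. Let $\phi'$ be the right derivative and $\kappa=\phi'(1)$. Put
$$\rho=R,\qquad \psi_x(y)=\phi'(y-x)/\kappa,\qquad \omega(\tau)=\kappa\,\mathbf 1[\tau=1/\kappa].$$
- **(G)** $R$ is any law-invariant convex risk measure. Put
$$\rho(\nu)=R(\nu^{1/n}),\qquad \psi_x(y)=\mathbf 1[y>x],\qquad \omega(\tau)=1/(\tau+1/n).$$

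In both versions, $\rho$ is monotone and lower semicontinuous, and $R(\nu)\le\rho(\nu)\le R(\nu^{1/n})$.

**Lemma 1.** *In either version, every random law $\nu$ satisfies*
$$\rho(\mathbb E\nu)-\mathbb E\rho(\nu)\le\sup_\tau\ \omega(\tau)\int_0^1\Gamma_\tau(\nu\psi_x)\,dx. \tag{3}$$

For a stochastically nondecreasing, left-continuous family of laws $Q=(Q_\lambda)$, define
$$\lambda_Q(a,u)=\max\big(\{\lambda_{\min}\}\cup\{\lambda\in\Lambda:\rho(Q_\lambda^u)\le a\}\big).$$
The maximum exists by lower semicontinuity. It is nondecreasing in $a$ and nonincreasing in $u$. Let
$$\hat P_\lambda=\frac1n\Big(\delta_{B(\lambda)}+\sum_{i=1}^N\delta_{L_i(\lambda)}\Big),\qquad s=\min\big\{h,\ \alpha-\rho(\delta_{B(\lambda_{\min})}^{1/n})\big\}.$$

When $s\ge0$, we bracket the selected parameter at each radius $z>0$ by
$$\hat\lambda^-(z)=\lambda_{\hat P}(\alpha-s,zh),\qquad \hat\lambda^+(z)=\lambda_{\hat P}(\alpha,-zh).$$
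These brackets give intervals for the means of the test functions, and a measure of how much those intervals straddle $\tau$:
$$\hat I(x,z)=\Big\{v\in[0,1]:\ \sqrt{\hat P_{\hat\lambda^-(z)}\psi_x}-zh\le\sqrt v\le\sqrt{\hat P_{\hat\lambda^+(z)}\psi_x}+zh\Big\},$$
$$\hat\Omega_\tau(z)=\omega(\tau)\int_0^1|\hat I(x,z)|\,\mathbf 1[\tau\in\hat I(x,z)]\,dx.$$
Our estimate of the Jensen gap averages over radii:
$$\hat J(z)=\sup_\tau\sum_{k\ge2}w_k\,\hat\Omega_\tau(3\max\{k,z\}),\qquad w_k=9e^{-(k-1)^2}.$$
The intervals $\hat I$ and the numbers $\hat\Omega_\tau$ and $\hat J$ are nondecreasing in $z$.

> **Algorithm 1: Conformal risk control with an adaptive margin**
>
> 1. If $s<0$, return $\lambda_{\min}$.
> 2. Put $z_n=\sqrt{4+\log n}$. If $4\hat J(z_n)\le s$, return $\lambda_{\hat P}(\alpha-4\hat J(2),0)$.
> 3. Otherwise (*fallback*), return $\hat\lambda^-(3z_n)$.

In version (O), step 2 is the rule of Proposition 1 with $t$ optimized on the calibration data and $\alpha$ lowered by the margin $4\hat J(2)$.

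**Theorem 1.** *Under Assumption 1, in either version and for every $N\ge1$, the output of Algorithm 1 satisfies $R[L_{N+1}(\hat\lambda)]\le\alpha$.*

The margin has to cover the Jensen gap only on average. It therefore suffices to double an upper bound that holds with probability $1/2$, and this avoids logarithmic factors. The margin is small because $\hat\Omega_\tau$ multiplies two small quantities: the width of an interval, and the measure of the set of $x$ whose interval contains $\tau$.

The proof uses only monotonicity, lower semicontinuity and (3). It therefore also covers nonconvex distortion risks $\rho(\nu)=\int_0^1 g(S_\nu)\,dx$, where $g$ is nondecreasing and Lipschitz and $g'$ has total variation $V<\infty$. Such a $g$ is an affine function plus a signed mixture, of mass at most $V$, of the functions $\min\{\cdot,\tau\}$. So (3) holds with indicator test functions and $\omega\equiv V$. With $\rho(\nu)=t+\int\phi(y-t)\,d\nu$ and $\omega\equiv0$, step 2 is exactly the rule of Proposition 1.

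## 4 Tightness of the Risk Bound

We measure the *slack* of a rule by
$$D_N(P)=\alpha-\mathbb E\,r(\hat\lambda).$$
Call $R$ *concave under mixing* if $R(\mathbb E\nu)\ge\mathbb ER(\nu)$ for all random laws $\nu$. OCE risks have this property, since they are infima of expectations. So do spectral risks, which are mixtures of CVaRs. For such $R$, a valid rule satisfies
$$\alpha-D_N(P)\le R[L_{N+1}(\hat\lambda)]\le\alpha .$$

**Assumption 2.** The set $\Lambda$ is an interval, $r$ is continuous, and $L$ is almost surely continuous at each fixed $\lambda$. For some $K\ge1$, we have $r(\lambda_{\max})\ge\alpha+1/K$ and $R(\delta_{B(\lambda_{\min})}^{1/K})\le\alpha-1/K$.

Step-function losses are allowed. Fix $\lambda^*$ with $r(\lambda^*)=\alpha$, and write $m_\lambda(x)=P_\lambda\psi_x$ and $m_*=m_{\lambda^*}$. In version (O), let
$$F_\lambda(t)=t+\mathbb E\phi(L(\lambda)-t),$$
so that $F_\lambda'=1-\kappa m_\lambda$ almost everywhere on $[0,1]$.

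**Definition 2.** Let $P$ satisfy Assumption 2.

- In version (O), $P$ is *regular with exponent* $\gamma\in(1,2]$ if, for all $\lambda$, $x$ and $d>0$,
$$|m_\lambda(x)-m_*(x)|\le K|r(\lambda)-\alpha|,\qquad \big|\{x:|m_*(x)-1/\kappa|\le d\}\big|\le Kd^{\gamma-1}.$$
- In version (G), $P$ is *regular*, with $\gamma=2$, if $|\sqrt{m_\lambda(x)}-\sqrt{m_*(x)}|\le K|r(\lambda)-\alpha|$ for all $\lambda$ and $x$, and $P_\lambda$ has a density at least $1/K$ on $[0,1]$ whenever $|r(\lambda)-\alpha|\le1/K$.

In each version, the first condition says that the loss distribution moves no faster than its risk. For CVaR in version (O), the second condition holds with $\gamma=2$ when $P_{\lambda^*}$ has a density bounded below near its value-at-risk. The algorithm knows neither $K$ nor $\gamma$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 has the following properties.*

*(a) Suppose $\Lambda$ is an interval, $r$ is continuous, $r(\lambda_{\max})\ge\alpha$ and $s\ge0$. Then*
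$$D_N(P)\le2h+\sup_\nu\{R(\nu^{10z_nh})-R(\nu)\}.$$
*In version (O), this is $O(\kappa\sqrt{\log N/N})$.*

*(b) Suppose $P$ is regular with exponent $\gamma$. There is a constant $C$ such that, for $N\ge C$, the expected margin is at most $CN^{-\gamma/2}$ and the fallback has probability at most $C(\log N)^4N^{1-\gamma}$.*

*(c) If in addition $R$ is concave under mixing, then*
$$D_N(P)\le CN^{-\gamma/2}.$$
*In version (G), concavity may be replaced by the existence of a bounded measurable $f$ such that, for all $\nu$,*
$$|R(\nu)-\alpha-(\nu f-P_{\lambda^*}f)|\le K\|S_\nu-m_*\|_\infty^2. \tag{4}$$

*The constant $C$ depends only on $(K,\gamma,\kappa)$ in version (O), and only on $K$ in version (G).*

For some OCE risks, regularity is automatic.

**Corollary 1.** *Let $\phi$ be finite and twice differentiable on $[-1,1]$, with $\phi'\ge c_0$ and $c_0\le\phi''\le1/c_0$ there for some $c_0>0$. For every loss law satisfying Assumption 2, version (O) gives*
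$$\alpha-C/N\le R[L_{N+1}(\hat\lambda)]\le\alpha,$$
*where $C$ depends only on $c_0$ and $K$.*

### 4.1 Lower bounds

The next result holds at a single fixed distribution.

**Theorem 3.** *In version (O), let $P$ be regular with exponent $\gamma$, and let $t^*\in[0,1]$ minimize $F_{\lambda^*}$. Suppose that*
$$F_\lambda(t^*)-r(\lambda)\ge|r(\lambda)-\alpha|^\gamma/K\quad\text{for all }\lambda, \tag{5}$$
*and that some $\lambda_1$ has $r(\lambda_1)<\alpha$ and $\Pr(L(\lambda_1)>\alpha)>0$. Then there is $c>0$ such that, for every $N$, every valid rule, randomized or not, has $D_N(P)\ge cN^{-\gamma/2}$.*

Condition (5) says that the best $t$ moves with $\lambda$. Validity at nearby distributions forces $\hat\lambda$ to fluctuate, and (5) turns that fluctuation into a Jensen gap.

The rate in Theorem 2(a) cannot be improved in general either.

**Proposition 2.** *Let $R=C_\tau$ with $\tau,\alpha\in(0,1)$. Let $\Lambda=[0,3]$ and $B(\lambda)=\mathbf 1[\lambda>0]$. There is $c>0$ such that, for all large $N$, every valid rule has $D_N(P)\ge c\sqrt{\log N/N}$ at some loss law with $r$ continuous and $r(\lambda_{\max})\ge\alpha$.*

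## 5 Examples

In both examples, $B(\lambda)=\mathbf 1[\lambda>\lambda_{\min}]$.

### 5.1 Every exponent occurs for CVaR

Fix $\tau\in(0,1)$ and $\gamma\in(1,2]$, and put $b=\gamma/(\gamma-1)$. Let $Z\in[0,1]$ have density proportional to $|x-\frac12|^{b-2}$ on each side of $\frac12$, with mass $\tau$ on the right. Let $U$ be uniform on $(0,1)$ and independent of $Z$. On $\Lambda=[-1,1]$, define
$$L(\lambda)=\begin{cases}0,&\lambda\le-U,\\ Z,&-U<\lambda\le U,\\ 1,&\lambda>U.\end{cases}$$
Take $R=C_\tau$ and $\alpha=r(0)\in(\frac12,1)$, so that $\lambda^*=0$ and $t^*=\frac12$.

The law $P_\lambda$ mixes $P_0$ with weight $|\lambda|$ on $\delta_0$ or $\delta_1$. Hence $|m_\lambda-m_*|\le|\lambda|$ and $|r(\lambda)-\alpha|\le|\lambda|/\tau$. For $\lambda>0$, concavity gives $r(\lambda)-\alpha\ge\lambda(1-\alpha)$. For $\lambda<0$, we have $r(\lambda)\le F_\lambda(\frac12)=\alpha-|\lambda|(\alpha-\frac12)$. Since $|m_*(x)-\tau|\asymp|x-\frac12|^{b-1}$, the law is regular with exponent $\gamma$.

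On $[0,1]$, $F_\lambda$ equals $(1-|\lambda|)F_0$ plus $|\lambda|$ times an affine function of slope $1$ or $1-1/\tau$. Moving $t$ by $u$ from $\frac12$ in the right direction therefore lowers $F_\lambda$ by at least $c|\lambda|u-Cu^b$. Taking $u$ to be a small multiple of $|\lambda|^{\gamma-1}$ proves (5). The last hypothesis of Theorem 3 holds with $\lambda_1=-\frac12$.

The best possible slack at this law is thus $\Theta(N^{-\gamma/2})$, and Algorithm 1 attains it. In contrast, $F_0(t)>\alpha$ for every fixed $t\ne\frac12$. With such a $t$, the rule of Proposition 1 stays below some fixed $\lambda<0$ with probability tending to one, so its slack does not vanish.

### 5.2 Unbounded spectra

Let $R(\nu)=\int_0^1g(S_\nu)\,dx$, where $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. On $\Lambda=[-2,1]$, let $P_\lambda$ have survival function $(1-x)(1+\lambda x)$ for $\lambda\ge-1$ and $(2+\lambda)(1-x)^2$ for $\lambda\le-1$. Couple these laws through their quantile functions, and take $\alpha=r(0)$.

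The nondecreasing function $r$ is concave on $[-1,1]$ and $r(1)>r(0)$, so $|r(\lambda)-\alpha|\ge c|\lambda|$. Also $|\sqrt{m_\lambda}-\sqrt{m_0}|\le|\lambda|$, and near $\lambda=0$ the density is $1+\lambda(2x-1)$. The law is therefore regular in version (G), and the slack is $O(1/N)$. This holds even for $g(u)=u^{1/10}$, where at other laws an unobserved mass of $1/N$ changes the risk by order $N^{-1/10}$.

## 6 Conclusion

For i.i.d. monotone losses, every law-invariant convex risk measure can be controlled exactly, without a pre-specified auxiliary parameter. At regular distributions, OCE and spectral risks can be controlled with the same order of slack as the mean.

**Limitations and future directions.** Our constants are large and unoptimized, so the fallback may be used until $N$ is very large. The results concern rates, and we report no experiments. The lower bounds apply to $D_N$ and to OCE risks only. For convex risks that neither are concave under mixing nor satisfy (4), the $1/N$ bound is proved for the margin but not for the slack. Sharp constants, and differentiating through the margin during training as in [2], remain open.

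## Appendix A: Deferred proofs

Let $\tilde P_\lambda=\frac1n\sum_{i=1}^n\delta_{L_i(\lambda)}$, with survival function $\tilde S_\lambda$. An event or random variable is *symmetric* if it is invariant under permutations of $L_1,\dots,L_n$. If $\lambda'$ is symmetric, exchangeability gives
$$\mathrm{Law}(L_n(\lambda'))=\mathbb E\tilde P_{\lambda'}. \tag{6}$$
The deterministic quantities $\lambda^\pm(z)$, $I(x,z)$ and $\Omega_\tau(z)$ are defined as in Section 3, with $P$ in place of $\hat P$.

We use three standard inequalities.

- **DKW** [18]. For fixed $\lambda$, $\Pr(\|\tilde S_\lambda-S_{P_\lambda}\|_\infty>zh)\le2e^{-2z^2}$.
- **Hoeffding** [19, Theorem 1]. Let $\bar X$ average $n$ i.i.d. $[0,1]$-valued variables of mean $m$. The tail of $\bar X$ beyond $v$, on either side of $m$, has probability at most $e^{-n\,\mathrm{kl}(v,m)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\mathrm{kl}(v,m)\ge(\sqrt v-\sqrt m)^2$, we get $\Pr(|\sqrt{\bar X}-\sqrt m|>zh)\le2e^{-z^2}$.
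- **Chernoff.** A binomial $X$ satisfies $\Pr(X\le\mu/2)\le e^{-\mu/8}$ if $0<\mu\le\mathbb EX$, and $\Pr(X\ge2\mu)\le e^{-\mu/3}$ if $\mu\ge\mathbb EX$.

### A.1 Proof of Lemma 1

**Version (O).** The convex function $F(t)=t+\int\phi(y-t)\,d\nu$ attains its minimum on $[0,1]$, because $1\in\partial\phi(0)$. On that interval, $F'(t)=1-\kappa\,\nu\psi_t$ almost everywhere. Therefore
$$R(\nu)=F(0)+\int_0^1\min\{0,F'(x)\}\,dx=\int\phi(y-1)\,d\nu+\kappa\int_0^1\min\{\nu\psi_x,1/\kappa\}\,dx.$$
The first term is linear in $\nu$, so (3) holds with equality.

**Version (G).** If $\tau'\le1/n$, then $C_{\tau'}(\nu^{1/n})=1$ for all $\nu$. If $\tau'=\tau+1/n$ with $\tau>0$, then
$$C_{\tau'}(\nu^{1/n})=\omega(\tau)\Big(\frac1n+\int_0^1\min\{S_\nu(x),\tau\}\,dx\Big).$$
So each map $\nu\mapsto C_{\tau'}(\nu^{1/n})$ has Jensen gap at most the right side of (3). This bound is preserved by integrating against $\pi$, subtracting $\zeta(\pi)$ and taking the supremum in (2). ∎

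### A.2 Proof of Theorem 1

If $s<0$, the test loss is at most $B(\lambda_{\min})\le\alpha$. Assume from now on that $s\ge0$.

**Lemma 2.** *Let $I_2\subset I_3\subset\cdots$ be nonempty closed intervals, and let $X\in[0,1]$ satisfy $\Pr(X\notin I_k)\le9e^{-k^2}$ for all $k$. Then $\Gamma_\tau(X)\le\sum_{k\ge2}w_k|I_k|\mathbf 1[\tau\in I_k]$.*

*Proof.* We have $\Gamma_\tau(X)=\min\{\mathbb E(X-\tau)_+,\mathbb E(\tau-X)_+\}$. Let $k_X$ be the first $k$ with $X\in I_k$, so that $\Pr(k_X=k)\le w_k$. If $\tau\ge\min I_2$, then $X>\tau$ implies $\tau\in I_{k_X}$ and $X-\tau\le|I_{k_X}|$. This bounds the first expectation. Otherwise $\tau\le\max I_2$, and the same argument bounds the second. ∎

**Lemma 3.** *For each $z\ge2$ there is a symmetric event $\mathcal E(z)$, of probability at least $1-e^{-z^2}$, on which*
$$[\hat\lambda^-(z),\hat\lambda^+(z)]\subset[\lambda^-(3z),\lambda^+(3z)],\qquad[\lambda^-(z),\lambda^+(z)]\subset[\hat\lambda^-(3z),\hat\lambda^+(3z)]. \tag{7}$$
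*For each $x$ there is also a symmetric event $\mathcal E(x,z)$, of probability at least $1-9e^{-z^2}$, on which*
$$\hat I(x,z)\subset I(x,3z),\qquad I(x,z)\subset\hat I(x,3z), \tag{8}$$
$$\tilde P_{\lambda_{\tilde P}(a,0)}\psi_x\in I(x,z)\quad\text{for all }a\in[\alpha-s,\alpha]. \tag{9}$$

*Proof.* For fixed $(a,u)$, we claim that each inequality in
$$\lambda_{\tilde P}(a,u+zh)\le\lambda_P(a,u)\le\lambda_{\tilde P}(a,u-zh) \tag{10}$$
fails with probability at most $2e^{-2z^2}$.

The right inequality is trivial if $\lambda_P(a,u)=\lambda_{\min}$. Otherwise it follows from DKW at $\lambda_P(a,u)$ and the monotonicity of $\rho$.

For the left inequality, fix $\lambda\in\Lambda$ with $\lambda>\lambda_P(a,u)$. On the event $\{\lambda_{\tilde P}(a,u+zh)\ge\lambda\}$ we have $\rho(\tilde P_\lambda^{u+zh})\le a<\rho(P_\lambda^u)$. By DKW, this has probability at most $2e^{-2z^2}$. As $\lambda$ decreases, these events increase to the failure event, which proves the claim.

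Let $\mathcal E(z)$ be the event that (10) holds for the four pairs $(\alpha-s,zh)$, $(\alpha-s,3zh)$, $(\alpha,-zh)$ and $(\alpha,-3zh)$. It fails with probability at most $16e^{-2z^2}\le e^{-z^2}$. Since $0\le S_{\hat P_\lambda}-\tilde S_\lambda\le1/n$, we always have
$$\lambda_{\tilde P}(a,u+1/n)\le\lambda_{\hat P}(a,u)\le\lambda_{\tilde P}(a,u). \tag{11}$$
Combining (10), (11) and $1/n\le zh$ gives (7). Also, (10) gives $\lambda^-(z)\le\lambda_{\tilde P}(a,0)\le\lambda^+(z)$ for $a\in[\alpha-s,\alpha]$.

Let $\mathcal E(x,z)$ require in addition that $|\sqrt{\tilde P_\lambda\psi_x}-\sqrt{P_\lambda\psi_x}|\le zh$ at the four points $\lambda^\pm(z)$ and $\lambda^\pm(3z)$. By Hoeffding's inequality, this costs probability at most $8e^{-z^2}$. Monotonicity in $\lambda$ now gives (9). Since $0\le\sqrt{\hat P_\lambda\psi_x}-\sqrt{\tilde P_\lambda\psi_x}\le h$, the deviations for $\hat P$ at the four points are at most $2zh$. Together with (7), this gives (8). ∎

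*Proof of Theorem 1.* Let $J_\tau=\sum_{k\ge2}w_k\Omega_\tau(k)$ and $J=\sup_\tau J_\tau$. This is finite because $\omega$ is bounded.

**Step 1: the data bound $J$.** We claim that for each $z\ge2$ there is a symmetric event $\mathcal A(z)$, of probability at least $1-27e^{-z^2}$, on which $\hat J(z)\ge J/2$.

We may assume $J>0$. Fix $\tau$ with $J_\tau\ge3J/4$, and put
$$M=\sum_{k\ge2}w_k\,\omega(\tau)\int_0^1|I(x,k)|\,\mathbf 1[\tau\in I(x,k)]\,\mathbf 1[\mathcal E(x,\max\{k,z\})\text{ fails}]\,dx.$$
By (8), $\hat J(z)\ge J_\tau-M$. Also $\mathbb EM\le9e^{-z^2}J_\tau$. By Markov's inequality, $\mathcal A(z)=\{M\le J_\tau/3\}$ has the required properties. In particular, $\Pr(\mathcal A(2))\ge1-27e^{-4}>1/2$.

**Step 2: the case $2J\le s$.** Put $a=\alpha-2J\,\mathbf 1_{\mathcal A(2)}$, $\lambda'=\lambda_{\tilde P}(a,0)$ and $\nu=\tilde P_{\lambda'}$. Steps 2 and 3 of the algorithm both use a level at most $a$ and a nonnegative shift. So $\hat\lambda\le\lambda'$ by (11).

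We have $\rho(\tilde P_{\lambda_{\min}})\le\alpha-s\le a$, and hence $\rho(\nu)\le a$. By (9) and Lemmas 1 and 2, $\rho(\mathbb E\nu)-\mathbb E\rho(\nu)\le J$. Since $\lambda'$ is symmetric, (6) gives
$$R[L_n(\hat\lambda)]\le\rho(\mathbb E\nu)\le\mathbb Ea+J\le\alpha.$$

**Step 3: the case $2J>s$.** On $\mathcal A(z_n)$ we have $4\hat J(z_n)>s$, so the fallback is used. If $\mathcal E(z_n)$ also holds, (7) gives $\hat\lambda\le\lambda_0:=\lambda^-(z_n)$. Both events hold outside a set of probability at most $28e^{-z_n^2}\le1/n$. So the law of $L_n(\hat\lambda)$ is stochastically dominated by $P_{\lambda_0}^{1/n}$.

If $\lambda_0=\lambda_{\min}$, then $\rho(P_{\lambda_0}^{1/n})\le\alpha$ because $s\ge0$. Otherwise $\rho(P_{\lambda_0}^{1/n})\le\rho(P_{\lambda_0}^{z_nh})\le\alpha-s$. ∎

### A.3 Proof of Theorem 2

In version (O), for $t\in[0,1]$, replacing $\nu$ by $\nu^u$ changes $\int\phi(y-t)\,d\nu$ by $\int_0^1(S_{\nu^u}-S_\nu)(x)\,\phi'(x-t)\,dx$. Hence
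$$|R(\nu^u)-R(\nu)|\le\kappa|u|. \tag{12}$$

*Proof of (a).* Since $\hat J(2)\le\hat J(z_n)$, we always have $\hat\lambda\ge\hat\lambda^-(3z_n)$. On $\mathcal E(3z_n)$, this is at least $\lambda_0:=\lambda^-(9z_n)$.

Every $\lambda>\lambda_0$ satisfies $\alpha-h<\rho(P_\lambda^{9z_nh})\le R(P_\lambda^{10z_nh})$. By continuity of $r$,
$$r(\lambda_0)\ge\alpha-h-\sup_\nu\{R(\nu^{10z_nh})-R(\nu)\}.$$
This also holds if $\lambda_0=\lambda_{\max}$. The complement of $\mathcal E(3z_n)$ contributes at most $1/n\le h$ to the slack. In version (O), apply (12). ∎

For the rest of this subsection, $P$ is regular. The letter $C$ denotes constants with the dependence stated in the theorem. We take $n$ large enough that $s=h$, as Assumption 2 allows. For bounded $n$, part (c) holds after enlarging $C$.

**Lemma 4.** *If $|r(\lambda)-\alpha|\le1/K$, then $|R(P_\lambda^u)-r(\lambda)|\le C|u|$. For $z\ge1$ and $\lambda\in[\lambda^-(z),\lambda^+(z)]$, we have $|r(\lambda)-\alpha|\le Czh$.*

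*Proof.* In version (O), the first claim is (12). In version (G), the quantile function of $P_\lambda$ is $K$-Lipschitz and runs from $0$ to $1$. It therefore differs from that of $P_\lambda^u$ by at most $K|u|$. The claim follows because $R$ is $1$-Lipschitz in the supremum norm.

Let $K'$ be the constant in the first claim, and put $C_0=2K'+2$. If $C_0zh>1/K$, the second claim is trivial. Otherwise, choose $\lambda_1$ and $\lambda_2$ with $r(\lambda_1)=\alpha-C_0zh$ and $r(\lambda_2)=\alpha+C_0zh$. Then
$$\rho(P_{\lambda_1}^{zh})\le R(P_{\lambda_1}^{2zh})\le\alpha-h,\qquad\rho(P_{\lambda_2}^{-zh})\ge R(P_{\lambda_2}^{-zh})>\alpha.$$
Thus $\lambda_1\le\lambda^-(z)\le\lambda^+(z)<\lambda_2$. ∎

**Lemma 5.** *In version (G), for each $z\ge2$ there is a symmetric event $\mathcal H(z)\subset\mathcal E(z)$, of probability at least $1-4e^{-z^2}$, on which*

1. *$\sup_\tau\hat\Omega_\tau(z)\le Cz^4/n$, and*
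2. *$R(\tilde P_\lambda^{3/n})-R(\tilde P_\lambda)\le Cz^2/n$ for all $\lambda\in[\lambda^-(3z),\lambda^+(3z)]$.*

*Proof.* Let $\lambda_1=\min\{\lambda^-(3z),\lambda^*\}$ and $\lambda_2=\max\{\lambda^+(3z),\lambda^*\}$. By regularity and Lemma 4, there is $C_1\ge3$ with $|\sqrt{m_{\lambda_j}}-\sqrt{m_*}|\le C_1zh$ for $j=1,2$. If $C_1zh>1$, both claims are trivial, since their left sides are at most $n$ and $1$. Otherwise, choose $\varepsilon\in[C_1zh,2C_1zh]$ with $1/\varepsilon$ an integer.

Define $x_i$ by $m_*(x_i)=i^2\varepsilon^2$ for $0\le i\le1/\varepsilon$. For $i\ge1$, the cell $X_i=[x_i,x_{i-1})$ has length at most $K(2i-1)\varepsilon^2$. Put
$$G_i=\tilde S_{\lambda^*}(x_i),\qquad W_i=\tilde S_{\lambda_2}(x_i)-\tilde S_{\lambda_1}(x_{i-1}).$$
The variable $n(G_i-G_{i-1})$ is binomial with mean at least $ni\varepsilon^2$. Because the losses are monotone, $nW_i$ is also binomial. Its mean is at most $n((i+1)^2-(i-2)_+^2)\varepsilon^2\le6ni\varepsilon^2$.

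Let $\mathcal H(z)$ be the event that $\mathcal E(z)$ holds and that, for all $i\ge1$,
$$G_i-G_{i-1}\ge i\varepsilon^2/2,\qquad W_i\le12i\varepsilon^2.$$
Since $n\varepsilon^2\ge9z^2$, Chernoff's bounds show that these extra conditions fail with probability at most $\sum_{i\ge1}2e^{-iz^2}\le3e^{-z^2}$.

Now work on $\mathcal H(z)$. Since $G_0=0$ and $G_i-G_{i-1}\le W_i$, we have $i^2\varepsilon^2/4\le G_i\le12i^2\varepsilon^2$. Considering $i\le192$ and $i>192$ separately gives
$$G_i-24i\varepsilon^2\le\tau\quad\Longrightarrow\quad i^2\varepsilon^2\le C(\tau+\varepsilon^2). \tag{13}$$
For $x\in X_i$ and $\lambda\in[\lambda_1,\lambda_2]$, monotonicity gives
$$|\tilde S_\lambda(x)-G_i|\le W_i\le12i\varepsilon^2. \tag{14}$$

*Claim 1.* By (14), $S_{\hat P_\lambda}(x)$ is within $13i\varepsilon^2$ of $G_i$, and so is at most $25i^2\varepsilon^2$. Changing its square root by at most $zh\le\varepsilon$ changes it by at most $11i\varepsilon^2$. Using (7), we obtain
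$$\hat I(x,z)\subset[G_i-24i\varepsilon^2,\ G_i+24i\varepsilon^2]\qquad\text{for }x\in X_i.$$
If the intervals on the right for two indices $i<j$ both contain $\tau$, then
$$(j-i)j\varepsilon^2/4\le G_j-G_i\le48j\varepsilon^2.$$
So at most $193$ cells contribute to $\hat\Omega_\tau(z)$. Cell $i$ contributes at most $96K\omega(\tau)i^2\varepsilon^4$. By (13),
$$\hat\Omega_\tau(z)\le C\varepsilon^2\,\frac{\tau+\varepsilon^2}{\tau+1/n}\le Cn\varepsilon^4\le Cz^4/n.$$

*Claim 2.* The first $i$ cells have total length at most $Ki^2\varepsilon^2$. So (13) and (14) give $|\{x\in[0,1):\tilde S_\lambda(x)<\tau\}|\le C(\tau+\varepsilon^2)$. Consequently,
$$C_\tau(\tilde P_\lambda^{3/n})-C_\tau(\tilde P_\lambda)\le\min\{1,3/(n\tau)\}\cdot C(\tau+\varepsilon^2)\le Cz^2/n$$
for every $\tau$. The claim follows from (2). ∎

**Lemma 6.** *In either version, for each $z\ge2$ there is a symmetric variable $\Xi(z)\ge\sup_\tau\hat\Omega_\tau(z)$ with $\|\Xi(z)\|_{L^2}\le Cz^4h^\gamma$. Moreover, $\sup_\tau\Omega_\tau(z)\le Cz^4h^\gamma$.*

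*Proof.* In version (G), let $j\ge0$ be the first integer for which $\mathcal H(z+j)$ holds, and take $\Xi(z)=C(z+j)^4/n$.

In version (O), regularity and Lemma 4 show that $I(x,z)$ lies within $Czh$ of $m_*(x)$. The second regularity condition then gives $\Omega_{1/\kappa}(z)\le C(zh)^\gamma$. Let $j(x)\ge0$ be the first integer for which $\mathcal E(x,z+j(x))$ holds, so that $\Pr(j(x)=j)\le9e^{-j^2}$. By (8), we may take
$$\Xi(z)=\kappa\int_0^1|I(x,3z+3j(x))|\,\mathbf 1[1/\kappa\in I(x,3z+3j(x))]\,dx.$$
Minkowski's inequality gives
$$\|\Xi(z)\|_{L^2}\le\sum_{j\ge0}3e^{-j^2/2}\,\Omega_{1/\kappa}(3z+3j)\le C(zh)^\gamma.$$

In both versions, (8) implies $\mathbb E\hat\Omega_\tau(3z)\ge\Omega_\tau(z)/2$. This proves the last claim. ∎

*Proof of (b).* By Lemma 6, $\|\hat J(z)\|_{L^2}\le Cz^4h^\gamma$ for $z\ge2$. Taking $z=2$ bounds the expected margin. Markov's inequality applied to $\hat J(z_n)^2$ bounds the fallback probability by $Cz_n^8h^{2\gamma-2}$. ∎

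*Proof of (c).* Define
$$\Delta=\min\{s,4\hat J(2)\},\qquad\bar\Delta=\min\Big\{s,\ 4\sum_{k\ge2}w_k\Xi(3k)\Big\}.$$
Then $\bar\Delta$ is symmetric, $\bar\Delta\ge\Delta$ and $\mathbb E\bar\Delta\le Ch^\gamma$. Put
$$\lambda^\circ=\lambda_{\hat P}(\alpha-\Delta,0),\qquad\lambda'=\lambda_{\tilde P}(\alpha-\bar\Delta,1/n),\qquad\nu=\tilde P_{\lambda'}.$$
By (11), $\hat\lambda^-(z)\le\lambda'\le\lambda^\circ\le\hat\lambda^+(z)$ for all $z\ge2$. Hence
$$\lambda',\lambda^\circ\in[\lambda^-(3z),\lambda^+(3z)]\quad\text{on }\mathcal E(z). \tag{15}$$

**Step 1: removing the fallback.** We have $\hat\lambda=\lambda^\circ$ unless the fallback is used. On $\mathcal E(3z_n)$, Lemma 4 gives $|r(\hat\lambda)-r(\lambda^\circ)|\le Cz_nh$. Since $\gamma>1$, part (b) yields
$$\mathbb Er(\lambda^\circ)-\mathbb Er(\hat\lambda)\le Cz_n^9h^{2\gamma-1}+1/n\le Ch^\gamma.$$

**Step 2: passing to a symmetric parameter.** By (15), $P_{\lambda^\circ}\psi_x\in I(x,3k)$ on $\mathcal E(k)$. Lemmas 1, 2 and 6 therefore give
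$$R(\mathbb EP_{\lambda^\circ})\le\rho(\mathbb EP_{\lambda^\circ})\le\mathbb E\rho(P_{\lambda^\circ})+Ch^\gamma.$$
On $\mathcal E(z_n)$, Lemma 4 gives $\rho(P_{\lambda^\circ})\le r(\lambda^\circ)+C/n$ for large $n$. The complement of this event has probability at most $1/n$.

Since $\lambda^\circ$ is independent of $L_n$, the law of $L_n(\lambda^\circ)$ is $\mathbb EP_{\lambda^\circ}$. By (6) and $\lambda'\le\lambda^\circ$, this law dominates $\mathbb E\nu$. Thus
$$\mathbb Er(\lambda^\circ)\ge R(\mathbb E\nu)-Ch^\gamma.$$

**Step 3: the empirical constraint is nearly active.** On $\mathcal E(z_n)$ we have $\lambda'<\lambda_{\max}$ for large $n$, by Lemma 4 and Assumption 2. Every $\lambda>\lambda'$ satisfies
$$R(\tilde P_\lambda^{2/n})\ge\rho(\tilde P_\lambda^{1/n})>\alpha-\bar\Delta.$$
The left side is the risk of the sample after its two smallest values are replaced by $1$. It is therefore continuous in the sample values.

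Almost surely, no two of the $L_i$ jump at the same point. Indeed, they are independent, each has countably many jumps, and a jump at any fixed point has probability zero. Letting $\lambda\downarrow\lambda'$ thus gives $R(\nu^{3/n})\ge\alpha-\bar\Delta$ on $\mathcal E(z_n)$.

Also, $\mathbb E[R(\nu^{3/n})-R(\nu)]\le C/n$. In version (O) this follows from (12). In version (G) it follows from (15) by integrating the tail bound in Lemma 5(2). Hence
$$\mathbb ER(\nu)\ge\alpha-Ch^\gamma.$$

**Step 4: mixing.** If $R$ is concave under mixing, then $R(\mathbb E\nu)\ge\mathbb ER(\nu)$, and Steps 1–3 finish the proof.

Under (4), we have instead $R(\mathbb E\nu)\ge\mathbb ER(\nu)-2K\,\mathbb E\|S_\nu-m_*\|_\infty^2$. By (15), Lemma 4, regularity and DKW at $\lambda^\pm(3z)$, this norm is at most $Czh$ with probability at least $1-2e^{-z^2}$. Its second moment is therefore $O(1/n)$, and the same conclusion follows. ∎

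### A.4 Proof of Corollary 1

Let $\lambda\ge\lambda'$, and let $t\in[0,1]$ minimize $F_\lambda$. Then
$$r(\lambda)-r(\lambda')\ge F_\lambda(t)-F_{\lambda'}(t)\ge c_0\,\mathbb E[L(\lambda)-L(\lambda')].$$
Each $\psi_x$ is $1/(c_0\kappa)$-Lipschitz, so $|m_\lambda(x)-m_*(x)|\le|r(\lambda)-\alpha|/(c_0^2\kappa)$. The function $m_*$ decreases at rate at least $c_0/\kappa$, so $|\{x:|m_*(x)-1/\kappa|\le d\}|\le2\kappa d/c_0$. Finally, $1\le\kappa\le1+1/c_0$. Thus $P$ is regular with $\gamma=2$, and Theorems 1 and 2(c) apply. ∎

### A.5 Proof of Theorem 3

Here $c,C>0$ may depend on $P$, $\phi$ and $\alpha$, but not on $N$ or the rule. Put $Y=r(\hat\lambda)-\alpha$, with $r$ always computed under $P$. Let $D=D_N(P)=-\mathbb E_PY$. Validity and concavity under mixing give $0\le D\le1$.

**Step 1: a valid rule must fluctuate.** Choose $\alpha'>\alpha$ with $\Pr(L(\lambda_1)>\alpha')>0$. Let $P'$ be $P$ conditioned on this event, and let $r_1(\lambda)=R(P'_\lambda)$. For $\lambda\ge\lambda_1$ we have $r_1(\lambda)\ge\alpha'$. For $\lambda<\lambda_1$ we have $r_1(\lambda)\ge0$ and $|r(\lambda)-\alpha|\ge\alpha-r(\lambda_1)>0$. Hence, for all $\lambda$,
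$$r_1(\lambda)-\alpha\ge c-C|r(\lambda)-\alpha|.$$

Let $\eta=N^{-1/2}$ and $Q=(1-\eta)P+\eta P'$. Validity at $Q$ and concavity give
$$0\ge\mathbb E_Q\big[(1-\eta)Y+\eta(r_1(\hat\lambda)-\alpha)\big]\ge c\eta-(1+C)\,\mathbb E_Q|Y|.$$

Now $dQ/dP=1+\eta\xi$, where $\xi$ is bounded and has mean zero. With $b=\gamma/(\gamma-1)$, the likelihood ratio of the whole sample has $b$-th moment at most $(1+C\eta^2)^N\le e^C$. Hölder's inequality therefore yields
$$\mathbb E_P|Y|^\gamma\ge cN^{-\gamma/2}. \tag{16}$$

**Step 2: fluctuation costs slack.** All expectations are now under $P$. Let $\bar F=\mathbb EF_{\hat\lambda}$, with minimizer $\bar t\in[0,1]$. Validity says that $\bar F(\bar t)\le\alpha$, so
$$D\ge\mathbb E[F_{\hat\lambda}(\bar t)-r(\hat\lambda)]. \tag{17}$$
The integrand is nonnegative.

Suppose $\bar t\ge t^*$. On $\{Y<0\}$ we have $m_{\hat\lambda}\le m_*$, so $F_{\hat\lambda}$ is nondecreasing on $[t^*,1]$. Then (5) and (17) give $KD\ge\mathbb EY_-^\gamma$. If $\bar t<t^*$, the same argument on $\{Y>0\}$ gives $KD\ge\mathbb EY_+^\gamma$. Since $\mathbb EY_+\le\mathbb EY_-$, in both cases $\mathbb EY_+\le(KD)^{1/\gamma}$. Thus
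$$\mathbb E|Y|=2\,\mathbb EY_++D\le CD^{1/\gamma}.$$

Put $d=K\,\mathbb E|Y|$, so that $|\bar F'-F_{\lambda^*}'|\le\kappa d$ almost everywhere on $[0,1]$. Between $t^*$ and $\bar t$, these derivatives have opposite signs or vanish, so each is at most $\kappa d$ in absolute value. Regularity then gives $|\bar t-t^*|\le Kd^{\gamma-1}$. It follows that
$$\bar F(t^*)-\bar F(\bar t)\le\kappa Kd^\gamma\le CD.$$
By (5) and (17),
$$\mathbb E|Y|^\gamma/K\le\bar F(t^*)-\mathbb Er(\hat\lambda)\le CD.$$
Combining this with (16) proves the theorem. ∎

### A.6 Proof of Proposition 2

Put $\beta=\alpha/2$, $\theta_0=\tau(\alpha-\beta)/(1-\beta)$ and $\eta=c_1\sqrt{\log N/N}$, where $c_1>0$ is small. Since $0<\theta_0<\tau$, we may take $N$ large enough that $\eta<\theta_0$ and $\theta_0+2\eta\le(\theta_0+\tau)/2$.

Generate a left-continuous step loss as follows, with $U$ uniform on $(0,1)$.

- With probability $\theta$, the loss jumps from $0$ to $1$ at $U$.
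- Otherwise it jumps from $0$ to $\beta$ at $1+U$. It then jumps to $1$ at $2+U$ with conditional probability $\eta/(1-\theta_0+\eta)$.

Let $P$ and $Q$ be the loss laws with $\theta=\theta_0-\eta$ and $\theta=\theta_0+\eta$. Under either law, write $p_\lambda=\Pr(L(\lambda)\ge\beta)$ and $q_\lambda=\Pr(L(\lambda)=1)<\tau$. Then
$$r(\lambda)=\beta\min\{1,p_\lambda/\tau\}+(1-\beta)q_\lambda/\tau,$$
$$F_\lambda(0)-r(\lambda)=\beta(p_\lambda/\tau-1)_+,\qquad F_\lambda(\beta)-r(\lambda)=\beta(1-p_\lambda/\tau)_+.$$
Under both laws, $r$ is continuous and $r(3)\ge\alpha$.

Under $P$, we have $r\le\alpha$ everywhere and $r\le\alpha-c\eta$ on $[0,2]$. So if $\Pr_P(\hat\lambda\le2)\ge1/2$, then $D_N(P)\ge c\eta/2$ and we are done.

Otherwise, note that the likelihood ratio of $P^N$ to $Q^N$ has second moment at most $(1+C\eta^2)^N\le N^{1/4}$ when $c_1$ is small. The Cauchy–Schwarz inequality gives $\Pr_Q(\hat\lambda>2)\ge N^{-1/4}/4$. Under $Q$, the function $\mathbb EF_{\hat\lambda}$ has a minimizer $\bar t\in\{0,\beta\}$, and (17) holds.

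- If $\bar t=0$, then since $p_\lambda=1$ for $\lambda>2$, we get $D_N(Q)\ge\beta(1/\tau-1)N^{-1/4}/4\ge c\eta$.
- If $\bar t=\beta$, validity gives $\mathbb E_Qq_{\hat\lambda}\le\theta_0$. Since $q_\lambda\ge\theta_0+\eta$ for $\lambda\ge1$, this forces $\Pr_Q(\hat\lambda<1)\ge\eta$. For $\lambda<1$ we have $p_\lambda\le(\theta_0+\tau)/2$, so (17) gives $D_N(Q)\ge c\eta$. ∎
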